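\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{estalg}{Estimate on algebraic error}
\newtheorem{est}{Estimate on total error}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\osc}{\mathrm{osc}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{Multilevel a posteriori error estimates with a large coarsest-level
problem: a short proof based on face averages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multilevel error estimates contain a coarsest-level term that can be too
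expensive to evaluate exactly. Vacek, Pape\v{z}, and Strako\v{s} approximate it
by the conjugate gradient method with an adaptive stopping criterion. They show
that the resulting estimates are reliable and efficient (for the total error, up
to data oscillation), uniformly in the number of levels and in the size of the
coarsest problem. We give a short proof of this result in its original setting:
the Dirichlet Poisson problem on a Lipschitz polytope in two or three dimensions,
linear elements on uniform refinements of a shape-regular mesh, and exact
arithmetic. Both reliability and efficiency follow from one observation: the
weighted face jumps of the elementwise averages of an $L^2$ vector field are
square summable over the levels. No $K$-functionals, Fourier transform, extension
operators, or elliptic regularity are needed.
\end{abstract}

\section{Introduction}\label{sec:intro}

A hierarchy of nested meshes that is built for a multigrid solver can also be
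used to measure the error of the computed approximation. The residual is
restricted to every level, and suitable norms of the restrictions are summed;
see \cite{BJR,Ruede,HS,Huber}. On the fine levels, a diagonal scaling gives an
adequate norm. On the coarsest level, one needs $\br_0^*\bA_0^{-1}\br_0$, where
$\bA_0$ is the stiffness matrix and $\br_0$ the restricted residual.

Vacek, Pape\v{z}, and Strako\v{s} \cite{VPS} treat the case of a large matrix
$\bA_0$. They replace this term by an upper bound obtained from the
preconditioned conjugate gradient method (PCG). For the Poisson problem and
linear elements on uniformly refined meshes, they prove two-sided error bounds
whose constants depend only on the dimension, the shape regularity, and the
parameter of the stopping criterion. The PCG part of their argument is brief. The
difficulty is in the stability of the multilevel splitting of $H^1_0(\Omega)$,
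with constants that are independent of the domain and of the size and grading of
the coarsest mesh.

Such splittings also underlie the preconditioner of Bramble, Pasciak, and Xu
\cite{BPX}. Their stability has been proved by means of Besov spaces
\cite{Oswald,DK}, elliptic regularity \cite{Xu,JPX}, and $K$-functionals
\cite{BY}. Regularity gives a short argument on convex domains, but on general
polytopes it brings in constants that depend on the domain. The proof in
\cite[Appendices~B and~C]{VPS} combines \cite{Oswald} and \cite{BY}. It computes
a $K$-functional by the Fourier transform, transfers the result to element
patches by extension operators, and applies the Bramble--Hilbert lemma. A further
argument restores the boundary condition, and the opposite inequality is taken
from a strengthened Cauchy--Schwarz inequality.

In this text, we replace that chain by two elementary lemmas. The first concerns
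the elementwise averages $P_jF$ of a field $F\in L^2(\Omega)^d$. Refinement halves
the weighted sum of the squared jumps of a piecewise constant field, and the
increments $P_jF-P_{j-1}F$ are orthogonal. Hence the jumps of $P_jF$ are square
summable over $j$. This gives efficiency at once. The second lemma concerns the
piecewise affine function that has the same face averages as $w\in H^1_0(\Omega)$.
Its gradient is $P_j\nabla w$, and the jumps of this gradient control both its
distance from the conforming space and its change from one level to the next.
This gives reliability. Apart from elementary mesh geometry and scaling, the only
finite element result that we quote is the textbook single-level bound
\eqref{eq:classical}, and it is used only for the total error.

The estimates and the stopping criterion are those of \cite{VPS}, and the
individual tools are known. Interpolation by face averages is due to Crouzeix and
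Raviart \cite{CR}. Passing to a conforming function along chains of elements is a
standard device; see \cite{Brenner,Veeser}, and see \cite{OswaldNC} for multilevel
methods for the nonconforming element itself. The halving of the jumps is the
estimator reduction of adaptive methods \cite{CKNS}. The same mechanism is behind
the strengthened Cauchy--Schwarz inequality and the treatment of the levels beyond
the finest one in \cite{HS} and \cite[Section~3.4]{VPS}. Our contribution is to
show that, combined with face averages, it also produces the stable decomposition.
We are not aware of an earlier proof along these lines.

Section~\ref{sec:notation} fixes the setting. The error estimates are derived in
Section~\ref{sec:estimates}, and their efficiency is shown in
Section~\ref{sec:efficiency}. The main result, Theorem~\ref{thm:main}, is in
Section~\ref{sec:computability}, and Section~\ref{sec:conclusions} concludes. The
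two lemmas are proved in Appendices~\ref{app:jumps} and~\ref{app:interp}, which
depend only on Section~\ref{sec:notation}. Appendix~\ref{app:splitting} is not
needed for Theorem~\ref{thm:main}. It recovers the results of \cite{VPS} on stable
splittings and frames.

\section{Model problem, setting, and notation}\label{sec:notation}

Let $\Omega\subset\R^d$, $d=2,3$, be a bounded open polytope with Lipschitz
boundary, and let $f\in L^2(\Omega)$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for
the inner product and norm of $L^2(\Omega)$, and $\|\cdot\|_\omega$ for the norm of
$L^2(\omega)$. The exact solution $u\in H^1_0(\Omega)$ is defined by
\[
 (\nabla u,\nabla w)=(f,w)\qquad\forall w\in H^1_0(\Omega).
\]

\subsection{Notation for a single level}

Let $\T_j$ be a matching simplicial mesh of $\Omega$. Its sets of
$(d-1)$-dimensional faces, of nodes, and of free (interior) nodes are $\E_j$,
$\N_j$, and $\K_j$. An element $K$ has diameter $h_K$ and volume $|K|$, and $x_E$
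is the barycentre of a face $E$. The union of the elements containing a node $z$
is $\omega_z$. The shape-regularity constant $\gamma_j$ is the largest ratio of
the diameter of an element to that of its inscribed ball. The space $V_j\subset
H^1_0(\Omega)$ of continuous piecewise affine functions is spanned by the hat
functions $\phi^{(j)}_z$, $z\in\K_j$.

\subsection{Multilevel framework}\label{sec:multilevel}

The meshes $\T_1,\T_2,\dots$ arise from $\T_0$ by uniform dyadic refinement. Each
element is divided into $2^d$ children of equal volume, and each face into
$2^{d-1}$ faces. As in \cite{VPS}, we use a nondegenerating rule for $d=3$
\cite{Zhang}, so that $\sup_j\gamma_j$ is bounded in terms of $\gamma_0$. The mesh
$\T_0$ need not be quasi-uniform.

We write $a\lesssim b$ if $a\le Cb$ with $C$ depending only on $d$ and $\gamma_0$,
and $a\simeq b$ if $a\lesssim b\lesssim a$. Let $h_0$ be the function equal to
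$h_K$ on each $K\in\T_0$, and let $h_j=2^{-j}h_0$. Since $|K|\simeq h_K^d$, we have
$h_j\simeq h_K$ on each $K\in\T_j$. We use two standard facts.

\begin{itemize}
\item[(F1)] Any two elements of $\T_j$ at a node $z$ are joined by a chain of
distinct elements in which neighbours share a face containing $z$. If
$z\in\partial\Omega$, then $z$ lies on a boundary face. The number of elements at
$z$ is $\lesssim1$, and their diameters and volumes are comparable.
\item[(F2)] For $K\in\T_j$, a vertex $z$ of $K$, and an affine function $q$,
\[
 \|\nabla\phi_z^{(j)}\|_K^2\simeq h_K^{-2}|K|,\qquad
 \|q\|_K^2\simeq|K|\sum_{y\in\N_j\cap K}q(y)^2,\qquad
 \|\nabla q\|_K\lesssim h_K^{-1}\|q\|_K .
\]
\end{itemize}
The chains in (F1) exist because $z$ has arbitrarily small neighbourhoods whose
intersection with $\Omega$ is connected, and removing simplices of dimension at
most $d-2$ does not disconnect it. The bounds in (F1) then follow from shape
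regularity; see \cite[Sections~3.2--3.3]{Veeser}. Fact (F2) is affine scaling.

We equip $V_0$ with the norm $\tn{v}_0=\|\nabla v\|$, and $V_j$, $j\ge1$, with
$\tn{v}_j=\|h_j^{-1}v\|$. Summing (F2) over the elements gives
\begin{equation}\label{eq:basis}
 \tn{v}_j^2\simeq\sum_{z\in\K_j}v(z)^2\,\|\nabla\phi_z^{(j)}\|^2,
 \qquad v\in V_j,\ j\ge1.
\end{equation}
For a linear functional $g$, put
\[
 \sigma_0(g)=\sup_{v\in V_0,\ \tn{v}_0\le1}\langle g,v\rangle,\qquad
 \sigma_j(g)^2=\sum_{z\in\K_j}
 \frac{\langle g,\phi_z^{(j)}\rangle^2}{\|\nabla\phi_z^{(j)}\|^2},\quad j\ge1.
\]
For $j\ge1$, $\sigma_j$ is the norm dual to the weighted Euclidean norm on the
right of \eqref{eq:basis}. Therefore
\begin{equation}\label{eq:dual}
 \sigma_j(g)\simeq\sup_{v\in V_j,\ \tn{v}_j\le1}\langle g,v\rangle,\qquad j\ge0.
\end{equation}

\subsection{Discretization, approximate solution, and residuals}

Fix $J\ge0$. Let $u_J\in V_J$ be the Galerkin approximation of $u$, and let
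$v_J\in V_J$ be arbitrary. We call $u_J-v_J$ the algebraic error and $u-v_J$ the
total error. The residual $r$ is given by $\langle r,w\rangle=(f,w)-(\nabla
v_J,\nabla w)$. Galerkin orthogonality yields
\begin{gather}
 \langle r,w\rangle=(\nabla(u_J-v_J),\nabla w)\qquad\forall w\in V_J,
 \label{eq:residual}\\
 \|\nabla(u-v_J)\|^2=\|\nabla(u-u_J)\|^2+\|\nabla(u_J-v_J)\|^2.
 \label{eq:pythagoras}
\end{gather}
The multilevel estimator with the exact coarsest-level term is
\[
 R=\Big(\sum_{j=0}^J\sigma_j(r)^2\Big)^{1/2}.
\]
For $j\ge1$, the supremum in \eqref{eq:dual} with $g=r$ is the scaled residual norm
$\|h_j^{-1}r_j\|$ of \cite{Ruede,VPS}. The bounds below therefore also hold with
these norms in place of $\sigma_j(r)$.

\section{Residual-based error estimates}\label{sec:estimates}

\subsection{Estimate on the algebraic error}

Let $w=u_J-v_J$. Theorem~\ref{thm:decomposition} in Appendix~\ref{app:interp}
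provides $w_j\in V_j$ with $w=\sum_{j=0}^Jw_j$ and
$\sum_j\tn{w_j}_j^2\lesssim\|\nabla w\|^2$. By \eqref{eq:residual},
\eqref{eq:dual}, and the Cauchy--Schwarz inequality,
\[
 \|\nabla w\|^2=\sum_{j=0}^J\langle r,w_j\rangle
 \lesssim\sum_{j=0}^J\sigma_j(r)\,\tn{w_j}_j\lesssim R\,\|\nabla w\|.
\]
This proves the following bound.

\begin{estalg}
\begin{equation}\label{eq:relalg}
 \|\nabla(u_J-v_J)\|\lesssim R .
\end{equation}
\end{estalg}

\subsection{Estimate on the total error}

Let $f_K$ be the mean of $f$ on $K$, and let $[\,\cdot\,]_E$ denote the jump across
$E$. For $v\in V_J$, the classical estimator and the data oscillation are
\[
 \eta_J(v)^2=\sum_{K\in\T_J}\Big(h_K^2\|f\|_K^2
 +\frac{h_K}{2}\sum_{E\subset\partial K,\ E\not\subset\partial\Omega}
 \|[\nabla v]_E\|_E^2\Big),\qquad
 \osc_J^2=\sum_{K\in\T_J}h_K^2\|f-f_K\|_K^2 .
\]
For the Galerkin solution, the single-level theory
\cite[Section~1.4]{Verfurth} gives
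\begin{equation}\label{eq:classical}
 \|\nabla(u-u_J)\|\lesssim\eta_J(u_J)\lesssim\|\nabla(u-u_J)\|+\osc_J .
\end{equation}
For a face $E$ of $K$, the product $h_K|E|$ is comparable to the volume of either
adjacent element. The triangle inequality thus gives
\begin{equation}\label{eq:lipschitz}
 |\eta_J(u_J)-\eta_J(v_J)|\lesssim\|\nabla(u_J-v_J)\|.
\end{equation}
By \eqref{eq:pythagoras}, \eqref{eq:classical}, and \eqref{eq:lipschitz}, we have
$\|\nabla(u-v_J)\|\lesssim\eta_J(v_J)+\|\nabla(u_J-v_J)\|$. We now insert
\eqref{eq:relalg}.

\begin{est}
\begin{equation}\label{eq:reltot}
 \|\nabla(u-v_J)\|\lesssim\big(\eta_J(v_J)^2+R^2\big)^{1/2}.
\end{equation}
\end{est}

\section{Efficiency of the estimates}\label{sec:efficiency}

By \eqref{eq:residual}, the residual agrees on $V_0,\dots,V_J$ with the functional
$(F,\nabla\,\cdot\,)$, where $F=\nabla(u_J-v_J)$. Theorem~\ref{thm:bessel} in
Appendix~\ref{app:jumps} therefore gives
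\begin{equation}\label{eq:effalg}
 R\lesssim\|\nabla(u_J-v_J)\|\le\|\nabla(u-v_J)\|.
\end{equation}
For the remaining part of \eqref{eq:reltot}, we use \eqref{eq:lipschitz},
\eqref{eq:classical}, and \eqref{eq:pythagoras} to obtain
\begin{equation}\label{eq:efftot}
 \eta_J(v_J)\lesssim\|\nabla(u-v_J)\|+\osc_J .
\end{equation}

\section{Computability of the error estimates}\label{sec:computability}

\subsection{Algebraic form of the terms}

Let $\br_j$ be the vector with entries $\langle r,\phi_z^{(j)}\rangle$, $z\in\K_j$.
Let $\bA_j$ be the stiffness matrix on level $j$, and let $\bD_j$ be its diagonal.
With $\bc_0=\bA_0^{-1}\br_0$ and $\|\bc\|_{\bA_0}^2=\bc^*\bA_0\bc$, we have
\[
 \sigma_0(r)^2=\br_0^*\bA_0^{-1}\br_0=\|\bc_0\|_{\bA_0}^2,\qquad
 \sigma_j(r)^2=\br_j^*\bD_j^{-1}\br_j,\quad 1\le j\le J .
\]
Only the coarsest-level term requires the solution of a linear system.

\subsection{Adaptive approximation of the coarsest-level term}

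We recall the procedure of \cite[Section~5.4]{VPS}, which builds on \cite{PSV}.
Apply PCG to $\bA_0\bc_0=\br_0$, with any symmetric positive definite
preconditioner and with $\bc_0^{(0)}=0$. In exact arithmetic, the iterates
$\bc_0^{(i)}$ are the $\bA_0$-orthogonal projections of $\bc_0$ onto nested Krylov
subspaces. Hence, as in \cite{HestenesStiefel},
\begin{equation}\label{eq:cg}
 \sigma_0(r)^2=\mu_i^2+\|\bc_0-\bc_0^{(i)}\|_{\bA_0}^2,\qquad
 \mu_i^2:=\sum_{m=0}^{i-1}\|\bc_0^{(m+1)}-\bc_0^{(m)}\|_{\bA_0}^2 .
\end{equation}
Let $\zeta_i\ge\|\bc_0-\bc_0^{(i)}\|_{\bA_0}$ be any upper bound on the PCG error,
and let $\theta>0$. The iteration is stopped when
\begin{equation}\label{eq:stop}
 \zeta_i^2\le\theta\Big(\sum_{j=1}^J\br_j^*\bD_j^{-1}\br_j+\mu_i^2\Big).
\end{equation}
This happens after finitely many steps if $\zeta_i$ vanishes together with the
error. An example is $\zeta_i^2=\lambda^{-1}|\br_0-\bA_0\bc_0^{(i)}|^2$ with
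$0<\lambda\le\lambda_{\min}(\bA_0)$. The computable estimator is
\[
 \widehat R=\Big(\sum_{j=1}^J\br_j^*\bD_j^{-1}\br_j+\mu_i^2+\zeta_i^2\Big)^{1/2}.
\]

\begin{thm}\label{thm:main}
In the setting of Section~\ref{sec:notation}, there is a constant $C$, depending
only on $d$ and $\gamma_0$, with the following property. Let $J\ge0$, $v_J\in V_J$,
and $\theta>0$. Let $\bc_0^{(i)}$ be a PCG iterate as above, in exact arithmetic,
with an error bound $\zeta_i$ that satisfies \eqref{eq:stop}. Then
\begin{align*}
 C^{-1}\|\nabla(u_J-v_J)\|&\le\widehat R\le C\sqrt{1+\theta}\,\|\nabla(u_J-v_J)\|,\\
 C^{-1}\|\nabla(u-v_J)\|&\le\big(\eta_J(v_J)^2+\widehat R^2\big)^{1/2}
 \le C\big(\sqrt{1+\theta}\,\|\nabla(u-v_J)\|+\osc_J\big).
\end{align*}
In particular, $C$ is independent of $J$, of the number and the sizes of the
elements of $\T_0$, and of the preconditioner.
\end{thm}

\begin{proof}
By \eqref{eq:cg}, $\mu_i^2\le\sigma_0(r)^2\le\mu_i^2+\zeta_i^2$. Together with
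\eqref{eq:stop}, this gives
\[
 R^2\le\widehat R^2\le(1+\theta)\Big(\sum_{j=1}^J\sigma_j(r)^2+\mu_i^2\Big)
 \le(1+\theta)R^2 .
\]
The claims now follow from \eqref{eq:relalg}, \eqref{eq:reltot},
\eqref{eq:effalg}, and \eqref{eq:efftot}.
\end{proof}

The same proof applies if the terms $\br_j^*\bD_j^{-1}\br_j$, both in
\eqref{eq:stop} and in $\widehat R$, are replaced by uniformly equivalent
quantities such as $\|h_j^{-1}r_j\|^2$. The constant $C$ then also depends on the
equivalence constants.

\section{Conclusions}\label{sec:conclusions}

For linear elements on uniformly refined shape-regular meshes, the robustness of
the estimates of \cite{VPS} rests on the summability of the jumps of averaged
gradients. The summability bound has a constant that depends only on $d$. Every
other step in the multilevel argument compares elements at one node or inside one
parent. This explains why neither the domain nor the size of the coarsest problem
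enters the constants. We have not considered locally refined hierarchies or
rounding errors.

\appendix

\section{Auxiliary results on piecewise constant fields}\label{app:jumps}

Let $G$ be a vector field that is constant on each element of $\T_j$. We extend it
by zero outside $\Omega$, so that $[G]_E$ is defined also on boundary faces. Let
$m_E$ be the smallest volume of an element of $\T_j$ that contains the face $E$,
and put
\[
 |G|_j^2=\sum_{E\in\E_j}m_E\,|[G]_E|^2,\qquad
 s_z(G)=\sum_{E\in\E_j,\ z\in E}|[G]_E|,\quad z\in\N_j .
\]
By (F1) and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:patch}
 \sum_{z\in\N_j}|\omega_z|\,s_z(G)^2\lesssim|G|_j^2 .
\end{equation}
Let $P_j$ be the $L^2$-orthogonal projection onto such fields, that is, averaging
over the elements of $\T_j$.

\begin{lemma}[Summability of the jumps]\label{lem:jumps}
For all $F\in L^2(\Omega)^d$,
\[
 \sum_{j=0}^\infty|P_jF|_j^2\le24(d+1)\,\|F\|^2 .
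\]
\end{lemma}

\begin{proof}
Each element has $d+1$ faces, and $|a-b|^2\le2|a|^2+2|b|^2$. Hence
\[
 |G|_j^2\le2(d+1)\|G\|^2\qquad\text{if $G$ is piecewise constant on $\T_j$.}
\]
Suppose next that $G$ is piecewise constant on $\T_{j-1}$. It has no jumps inside
the elements of $\T_{j-1}$. Each $E\in\E_{j-1}$ splits into $2^{d-1}$ faces, each
with the same jump as $E$ and with weight $2^{-d}m_E$. Hence
\[
 |G|_j^2=\tfrac12|G|_{j-1}^2\qquad\text{if $G$ is piecewise constant on $\T_{j-1}$.}
\]
Put $b_j=|P_jF|_j$ and $\delta_j=\|P_jF-P_{j-1}F\|$, with $P_{-1}=0$ and $b_{-1}=0$.
The triangle inequality for $|\cdot|_j$ gives
\[
 b_j\le2^{-1/2}\,b_{j-1}+\sqrt{2(d+1)}\;\delta_j,\qquad j\ge0 .
\]
The $P_j$ project orthogonally onto nested spaces, so
$\sum_j\delta_j^2\le\|F\|^2$. Taking Euclidean norms over $0\le j\le n$, we obtain
\[
 (1-2^{-1/2})\Big(\sum_{j=0}^nb_j^2\Big)^{1/2}\le\sqrt{2(d+1)}\,\|F\| .
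\]
Let $n\to\infty$ and note that $2(1-2^{-1/2})^{-2}<24$.
\end{proof}

\begin{thm}\label{thm:bessel}
Let $F\in L^2(\Omega)^d$ and $\langle g,v\rangle=(F,\nabla v)$. Then
$\sum_{j=0}^\infty\sigma_j(g)^2\lesssim\|F\|^2$.
\end{thm}

\begin{proof}
Clearly $\sigma_0(g)\le\|F\|$. Let $j\ge1$ and $z\in\K_j$, and let $c$ be the value
of $P_jF$ on one element at $z$. Following the chains in (F1) gives $|P_jF-c|\le
s_z(P_jF)$ on $\omega_z$. The field $\nabla\phi_z^{(j)}$ is piecewise constant and
has integral zero, so
\[
 |\langle g,\phi_z^{(j)}\rangle|
 =\Big|\int_{\omega_z}(P_jF-c)\cdot\nabla\phi_z^{(j)}\Big|
 \le|\omega_z|^{1/2}\,s_z(P_jF)\,\|\nabla\phi_z^{(j)}\| .
\]
By \eqref{eq:patch}, $\sigma_j(g)\lesssim|P_jF|_j$, and Lemma~\ref{lem:jumps}
applies.
\end{proof}

\section{Quasi-interpolation operators}\label{app:interp}

\subsection{Interpolation by face averages}

The mean of an affine function $q$ over a face $E$ is $q(x_E)$. If $z$ is a vertex
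of a simplex $K$ and $E'$ is the opposite face, then
$q(z)=\sum_{E\ni z}q(x_E)-(d-1)q(x_{E'})$, the sum being over faces of $K$. Thus
$q$ is determined by its $d+1$ face means, which can be prescribed freely, and
\begin{equation}\label{eq:max}
 \max_K|q|\le(2d-1)\max_{E\subset\partial K}|q(x_E)| .
\end{equation}

Fix $w\in H^1_0(\Omega)$ and write $G_j=P_j\nabla w$. For an element $K$, let $p_K$
be the affine function on $\R^d$ that has the same mean as $w$ on every face of
$K$. The Crouzeix--Raviart interpolant $\Pi_jw$ equals $p_K$ on each $K\in\T_j$.
With $n$ the outer unit normal, the divergence theorem gives
\[
 |K|\,\nabla p_K=\int_{\partial K}p_K\,n=\int_{\partial K}w\,n=\int_K\nabla w ,
\]
so that $\nabla p_K=G_j|_K$. If $K,K'\in\T_j$ share the face $E$, then $p_K$ and
$p_{K'}$ agree at $x_E$. Consequently,
\begin{equation}\label{eq:step}
 |p_K(x)-p_{K'}(x)|\le|x-x_E|\;|[G_j]_E|,\qquad x\in\R^d .
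\end{equation}
Since $w$ has zero trace, \eqref{eq:step} also holds for a boundary face $E$ of $K$,
with $p_{K'}$ replaced by $0$.

For each $z\in\K_j$, choose an element $K_z\in\T_j$ containing $z$, and define
\[
 I_jw=\sum_{z\in\K_j}p_{K_z}(z)\,\phi_z^{(j)}\in V_j .
\]
If $w\in V_j$, then $p_K=w$ on every $K\in\T_j$, and so $I_jw=w$.

\subsection{Local estimates}

\begin{lemma}\label{lem:local}
For all $w\in H^1_0(\Omega)$,
\begin{align}
 \|h_j^{-1}(I_jw-\Pi_jw)\|+\|\nabla I_jw-G_j\|&\lesssim|G_j|_j,\qquad j\ge0,
 \label{eq:conforming}\\
 \|h_j^{-1}(\Pi_jw-\Pi_{j-1}w)\|&\lesssim|G_j|_j,\qquad j\ge1.
 \label{eq:twolevel}
\end{align}
\end{lemma}

\begin{proof}
Let $z$ be a vertex of $K\in\T_j$. If $z$ is free, follow a chain from $K$ to
$K_z$. If $z\in\partial\Omega$, follow a chain from $K$ to an element with a
boundary face at $z$, and then cross that face. In both cases, \eqref{eq:step}
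with $x=z$ and (F1) give
\[
 |p_K(z)-(I_jw)(z)|\lesssim h_K\,s_z(G_j).
\]
By (F2),
\[
 h_K^{-2}\|I_jw-p_K\|_K^2+\|\nabla(I_jw-p_K)\|_K^2
 \lesssim|K|\sum_{z\in\N_j\cap K}s_z(G_j)^2 .
\]
Summing over $K$ and using \eqref{eq:patch} proves \eqref{eq:conforming}.

Now let $T\in\T_{j-1}$. Let $\E(T)$ be the set of faces shared by two children of
$T$, and put $\beta=h_T\sum_{E\in\E(T)}|[G_j]_E|$. Fix a child $K$. Every other
child is joined to $K$ by a chain through distinct faces in $\E(T)$, so
\eqref{eq:step} gives
\[
 |\Pi_jw-p_K|\le\beta\quad\text{on }T .
\]
Each face of $T$ is a union of faces of children. On such a face, both $p_T$ and the
trace of $\Pi_jw|_T$ therefore have the same mean as $w$. Hence the face means of the
affine function $p_T-p_K$ are at most $\beta$ in modulus, and \eqref{eq:max} gives
$|p_T-p_K|\le(2d-1)\beta$ on $T$. Altogether, $|\Pi_jw-\Pi_{j-1}w|\le2d\beta$ on $T$.
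Since $\#\E(T)\lesssim1$ and $m_E=2^{-d}|T|$ for $E\in\E(T)$,
\[
 h_T^{-2}\|\Pi_jw-\Pi_{j-1}w\|_T^2\lesssim\sum_{E\in\E(T)}m_E\,|[G_j]_E|^2 .
\]
Summing over $T$ proves \eqref{eq:twolevel}.
\end{proof}

\subsection{Global estimates}

\begin{thm}\label{thm:decomposition}
For $w\in H^1_0(\Omega)$, let $w_0=I_0w$ and $w_j=I_jw-I_{j-1}w$, $j\ge1$. Then
$w_j\in V_j$, $w=\sum_{j=0}^\infty w_j$ in $H^1_0(\Omega)$, and
\[
 \sum_{j=0}^\infty\tn{w_j}_j^2\lesssim\|\nabla w\|^2 .
\]
If $w\in V_J$, then $w_j=0$ for all $j>J$.
\end{thm}

\begin{proof}
Put $b_j=|G_j|_j$. Lemma~\ref{lem:jumps} gives $\sum_jb_j^2\lesssim\|\nabla w\|^2$.
For $j\ge1$, write
\[
 w_j=(I_jw-\Pi_jw)+(\Pi_jw-\Pi_{j-1}w)+(\Pi_{j-1}w-I_{j-1}w).
\]
Lemma~\ref{lem:local} and $h_{j-1}=2h_j$ give $\tn{w_j}_j\lesssim b_j+b_{j-1}$. By
\eqref{eq:conforming}, also $\tn{w_0}_0\lesssim\|G_0\|+b_0\le\|\nabla w\|+b_0$. This
proves the bound. The partial sums of the series are $I_jw$, and
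\[
 \|\nabla(I_jw-w)\|\lesssim b_j+\|P_j\nabla w-\nabla w\|\to0\qquad(j\to\infty).
\]
Finally, if $w\in V_J$, then $I_jw=w$ for all $j\ge J$.
\end{proof}

\section{Stable splitting}\label{app:splitting}

This appendix deduces the splitting and frame inequalities of
\cite[Appendix~C]{VPS} from Theorems~\ref{thm:bessel}
and~\ref{thm:decomposition}. The duality argument is the usual one; cf.\
\cite[Section~2.6]{Ruede}.

\subsection{Splitting into subspaces and frames}

\begin{thm}\label{thm:splitting}
Let either $V=V_J$ and $L=J$, or $V=H^1_0(\Omega)$ and $L=\infty$. Equip $V$ with
the norm $\|\nabla\cdot\|$. For all $w\in V$ and all $g$ in the dual space $V^\#$,
\[
 \|\nabla w\|^2\simeq
 \inf\Big\{\sum_{j=0}^L\tn{v_j}_j^2:\ v_j\in V_j,\ w=\sum_{j=0}^Lv_j\text{ in }V\Big\},
 \qquad
 \|g\|_{V^\#}^2\simeq\sum_{j=0}^L\sigma_j(g)^2 .
\]
\end{thm}

\begin{proof}
Theorem~\ref{thm:decomposition} bounds the infimum from above. Conversely, let
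$v=\sum_jv_j$ be a finite sum with $v_j\in V_j$, and let
$\ell=(\nabla v,\nabla\,\cdot\,)$. By \eqref{eq:dual} and Theorem~\ref{thm:bessel},
\[
 \|\nabla v\|^2=\sum_j\langle\ell,v_j\rangle
 \lesssim\sum_j\sigma_j(\ell)\,\tn{v_j}_j
 \lesssim\|\nabla v\|\Big(\sum_j\tn{v_j}_j^2\Big)^{1/2}.
\]
Thus
\begin{equation}\label{eq:synthesis}
 \Big\|\nabla\sum_jv_j\Big\|^2\lesssim\sum_j\tn{v_j}_j^2 ,
\end{equation}
and this passes to convergent series.

For the second equivalence, let $w\in V$ be the Riesz representation of $g$, so that
$\|g\|_{V^\#}=\|\nabla w\|$. Theorem~\ref{thm:bessel} gives
$\sum_{j=0}^L\sigma_j(g)^2\lesssim\|\nabla w\|^2$. For the converse, apply
\eqref{eq:dual} and Theorem~\ref{thm:decomposition} to
$\|\nabla w\|^2=\sum_{j=0}^L\langle g,w_j\rangle$.
\end{proof}

By \eqref{eq:basis}, the first equivalence remains true when each $V_j$, $j\ge1$, is
split further into the spans of its hat functions, each with the norm
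$\|\nabla\cdot\|$.

\subsection{Splitting by other quasi-interpolation operators}

The operator used in \cite{VPS} differs from $I_j$. Its value at $z\in\K_j$ is the
value at $z$ of the $L^2(K_z)$-orthogonal projection onto affine functions. By (F1)
and (F2), it satisfies the hypothesis of the next theorem with $C_Q\lesssim1$. The
proof follows the argument that \cite[Theorem~8]{VPS} attributes to P.~Oswald. We
write $\omega_K$ for the union of the elements of $\T_j$ that meet $K\in\T_j$.

\begin{thm}
Let $Q_j:L^2(\Omega)\to V_j$, $j\ge0$, be linear projections onto $V_j$ such that
$\|Q_jv\|_K\le C_Q\|v\|_{\omega_K}$ for all $K\in\T_j$ and $v\in L^2(\Omega)$. Then,
for all $w\in H^1_0(\Omega)$, we have $Q_jw\to w$ in $H^1_0(\Omega)$ and
\[
 \|\nabla Q_0w\|^2+\sum_{j=1}^\infty\|h_j^{-1}(Q_j-Q_{j-1})w\|^2\simeq\|\nabla w\|^2,
\]
with constants depending only on $d$, $\gamma_0$, and $C_Q$.
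\end{thm}

\begin{proof}
In this proof, hidden constants may depend on $C_Q$. By (F1),
$\|h_0^{-1}Q_jv\|\lesssim\|h_0^{-1}v\|$ for all $j$. Take $w=\sum_kw_k$ from
Theorem~\ref{thm:decomposition} and put $a_k=\tn{w_k}_k$, so that
$\|h_0^{-1}w_k\|=2^{-k}a_k$ for $k\ge1$. We have $Q_jw_k=w_k$ for $k\le j$. Hence,
using the inverse inequality in (F2) for the first bound,
\[
 \|\nabla Q_0w\|\lesssim\sum_{k\ge0}2^{-k}a_k,\qquad
 \|h_j^{-1}(Q_j-Q_{j-1})w\|\lesssim\sum_{k\ge j}2^{j-k}a_k,\quad j\ge1 .
\]
Young's convolution inequality and $\sum_ka_k^2\lesssim\|\nabla w\|^2$ give the upper
bound. By \eqref{eq:synthesis}, $(Q_jw)_j$ is then a Cauchy sequence in
$H^1_0(\Omega)$. Its limit is $w$, because
$\|h_0^{-1}(w-Q_jw)\|\lesssim\sum_{k>j}2^{-k}a_k\to0$. The lower bound follows from
\eqref{eq:synthesis}.
\end{proof}

\end{document}
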